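# One Early Snapshot Removes the Network from the Excess Cost of Distributed Stochastic Subgradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vanli, Sayin and Kozat proved that a time-weighted average of diffusion iterates has excess cost $O(N\sqrt N/T)$ at each of $N$ nodes. We ask whether other time weights can remove the dependence on the network. Nonnegative weights cannot: on a circle they incur $\Omega(N^3/T)$ on one fixed problem. We show that a vanishing amount of negative weight suffices when the kinks and constraints are polyhedral and the oracle noise has a positive density. Each node subtracts a small multiple of one early value of its own average, and the recursion is left unchanged. The excess cost of the sum is then at most $(2\nu^2/\lambda+o(1))/T$ at every node, where $\nu^2$ bounds the oracle variance and $\lambda$ is the strong convexity constant. No nondegeneracy condition is needed. Under strict complementarity we find the exact constant. It is within $4/3$ of the statistically efficient constant, and within $1+\varepsilon$ after two parameters are retuned.

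**Index Terms:** distributed processing, nonsmooth optimization, diffusion strategies, iterate averaging, extrapolation.

## I. Introduction

Networks of agents often have to minimize a sum of costs, each of which is accessible to one agent through noisy subgradients. The standard methods alternate a local projected step with an exchange between neighbors [2]. In [1], the authors combine the diffusion form of this recursion with the time variable weighting (TVW) of [3]. For $\lambda$-strongly convex costs they obtain, at every node $i$,

$$\mathbb E f(\bar w_{T,i})-f(w^*)\le \frac{4NG^2}{\lambda(T+1)}\Big(3+\frac{8\sigma\sqrt N}{1-\sigma}\Big).$$

Here $G^2$ bounds the second moment of the oracle, and $\sigma$ is the second singular value of the combination matrix.

Time weights require no communication and no oracle calls. We therefore ask how much of the network factor is caused by the recursion and how much by the weights. Near a kink, each node hovers at an offset proportional to the step size. This offset is negligible in the mean square deviation (MSD), but it enters the cost linearly. We show that its rescaled time average converges, so that a node can measure it early and subtract it later.

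Related $1/T$-type guarantees are given in [4] and, for last iterates, in [5]. For smooth costs, the leading error is known to be independent of the network [6]. In [7], network independence is proved without smoothness, for steps $t^{-\beta}$ with $1/2<\beta<1$ and at the slower rate $T^{\beta-1}$. Network-dependent lower bounds for convex problems appear in [7], [8], and our Theorem 3 is in their spirit. Primal-dual methods [9] and randomized smoothing [10], [11] improve the dependence on the network or on $N$ by changing the recursion. Their bounds hold at finite times, but their leading constants involve the Lipschitz constants of the costs. Ours involve only the noise along directions in which the problem is flat to first order.

The statistical literature provides a finer benchmark. In [12], [13], the optimal covariance is identified under strict complementarity. In [13], averaged centralized iterates are shown to attain it, using a separation of tangent and normal scales that we also use. Such a limit theorem does not determine the cost, because an error of order $1/T$ across a kink changes its leading term. Distributed dual averaging is efficient for smooth losses under nondegenerate polyhedral constraints [14], but that method does not treat kinks hidden in the oracle.

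Our correction is a Richardson extrapolation. In [15], this device is applied in the iteration count of deterministic methods and in the smoothing parameter of polyhedral problems. In [16], [17], it combines constant step size runs of centralized and decentralized SGD on smooth costs, where it removes a Taylor term. Here it removes the stationary mean of a Markov chain that describes the motion across the kinks. We know of no earlier result of this kind, even for one node.

Our contributions are the following.

1. We prove that the corrected cost at every node agrees, up to $o(1/T)$, with that of a centralized method that knows all the kinks (Theorem 1).
2. We bound its leading constant independently of $N$ and $\sigma$, and compute it under strict complementarity (Theorem 2).
3. We show that nonnegative weights lose a factor of $N$ times a random walk exit time, on every network (Theorem 3).
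4. We show that the corrected diffusion and consensus strategies have the same leading cost.

Section II states the problem, and Section III contains the algorithm and its analysis. Section IV treats the consensus strategy, Section V evaluates an example, and Section VI concludes.

## II. Problem Description

### A. Notation

Norms are Euclidean, and $\Pi$ denotes projection. Constants may depend on the problem and the network, but not on time. For random sequences we write

- $X_t=O_*(a_t)$ if $\sup_t\mathbb E\|X_t/a_t\|^q<\infty$ for every $q\ge1$;
- $X_t=\bar O(1)$ if $\sup_T T^{-1}\sum_{t\le T}\mathbb E\|X_t\|^q<\infty$ for every $q\ge1$;
- $X_t=\bar o(1)$ if $X_t=\bar O(1)$ and $T^{-1}\sum_{t\le T}\mathbb E\|X_t\|\to0$.

The Cauchy–Schwarz inequality gives $\bar O(1)\,\bar o(1)=\bar o(1)$. We use Hoffman's bound [18]: the distance to the solution set of a feasible finite system of linear inequalities is at most a constant times the largest violation.

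### B. System Overview

The nodes minimize $f=\sum_{i=1}^Nf_i$ over a compact polytope $\mathcal W\subset\mathbb R^p$, starting from a common point of $\mathcal W$. The minimizer is $w^*$. We assume the following.

**(A1)** The combination matrix $H$ is doubly stochastic, with $\sigma<1$.

**(A2)** We have $f_i=h_i+r_i$, where $h_i$ is $C^2$ with $\nabla^2h_i\succeq\lambda I$, and $r_i(w)=\max_j(a_{ij}^\top w+b_{ij})$ has finitely many pieces. The set of maximizing indices is denoted by $J_i(w)$.

**(A3)** The oracle returns $g_i(w,\omega_{t,i})$, a subgradient of a convex sample loss, whose mean lies in $\partial f_i(w)$. The samples are independent over nodes and times, and identically distributed in time. Each moment of $g_i(w,\omega)$ is bounded on $\mathcal W$.

**(A4)** Suppose $w^*$ lies in the closure of $\{w\in\mathcal W:J_i(w)=J\}$. As $w\to w^*$ in this set, $g_i(w,\omega)$ converges in mean square to a vector $g_{i,J}(\omega)$, and its law converges in total variation. The limit has an almost everywhere positive density.

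These assumptions hold for ridge regression with nondegenerate Gaussian regressors and noise, with or without an $\ell^1$ penalty. They also hold for the regularized hinge loss on a finite data set, if Gaussian noise of arbitrarily small variance is added to the oracle. The nodes need not know the decomposition in (A2).

Translate so that $w^*=0$. After moving a linear term from $h_i$ to $r_i$ and dropping constants, we have $h_i(0)=r_i(0)=0$ and $\nabla h_i(0)=0$. Put $h=N^{-1}\sum_ih_i$ and $r=N^{-1}\sum_ir_i$. Optimality of $0$ gives $r\ge0$ on $\mathcal W$. Define

$$\mathcal M=\{w\in\mathcal W:r(w)=0\},\qquad \mathcal K=\operatorname{cone}\mathcal M,\qquad \mathcal U=\operatorname{span}\mathcal M .$$

The polytope $\mathcal M$ coincides near $0$ with the critical cone $\mathcal K$. *Strict complementarity* means that $\mathcal K=\mathcal U$.

Write $\mathcal K=\{u\in\mathcal U:\ell^\top u\ge0\text{ for all }\ell\in\mathcal L\}$, where $\mathcal L$ is a finite set of unit vectors in $\mathcal U$. The depth of $u\in\mathcal U$ is $\delta(u)=\min_{\ell\in\mathcal L}\ell^\top u$, with $\delta=\infty$ if $\mathcal L$ is empty.

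Let $J_i^*$ index the pieces of $r_i$ that are active on all of $\mathcal M$, and put $J_i^*(z)=\arg\max_{j\in J_i^*}a_{ij}^\top z$. Let $\mathcal C\supset\mathcal W$ be the cone cut out by the constraints that are tight on all of $\mathcal M$. Then $\mathcal C+\mathcal U=\mathcal C$. For labels $J$ not covered by (A4), set $g_{i,J}=g_{i,J_i^*}$.

Finally, let $P$ be the orthogonal projector onto $\mathcal U$, and define on $\mathcal U$ the operators

$$A=P\nabla^2h(0)P,\qquad \Sigma=\frac1N\sum_i\operatorname{Cov}(Pg_{i,J_i^*}).$$

If every oracle has variance at most $\nu^2$, then $\operatorname{tr}\Sigma\le\nu^2$.

## III. Main Results

Fix $c\ge2$ and $0<k\le1$. The step size, and the weighted average of any sequence $(z_t)$, are

$$\mu_t=\frac{c}{\lambda(t+1)},\qquad \bar z_T=\frac{\sum_{t\le T}t^kz_t}{\sum_{t\le T}t^k}.$$

The TVW algorithm of [1] has $(c,k)=(2,1)$. Choose any snapshot time $S=S(T)$ with $S\to\infty$ and $S\le T^{1/3}$.

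> **Algorithm 1: TVW with a snapshot**
>
> For $t=1,\dots,T$, each node $i$ performs the following steps.
>
> 1. Call the oracle: $g_{t,i}=g_i(w_{t,i},\omega_{t,i})$.
> 2. Adapt: $\phi_{t+1,i}=\Pi_{\mathcal W}(w_{t,i}-\mu_tg_{t,i})$.
> 3. Combine: $w_{t+1,i}=\sum_jH_{ji}\phi_{t+1,j}$.
> 4. Update $\bar w_{t,i}$, and store a copy if $t=S$.
>
> Node $i$ outputs
> $$\hat w_{T,i}=\Pi_{\mathcal W}\Big(\frac{T\bar w_{T,i}-S\bar w_{S,i}}{T-S}\Big).$$

The total negative weight is at most $S/(T-S)$. If $T$ is unknown, a node can take snapshots at the times $2^{3^j}$, keep the latest two, and use the older one.

Our benchmark is a centralized method that knows $\mathcal M$ and pools all the samples:

$$x_1=0,\qquad x_{t+1}=\Pi_{\mathcal M}\big(x_t-\mu_t(Ax_t+\zeta_t)\big),\qquad \zeta_t=\frac1N\sum_iPg_{i,J_i^*}(\omega_{t,i}).\tag{1}$$

It does not involve $H$. To compare Algorithm 1 with (1), we first describe the problem near $\mathcal M$.

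**Lemma 1.** *If $s_i\in\operatorname{conv}\{a_{ij}:j\in J_i^*\}$ for all $i$, then $P\sum_is_i=0$. Moreover, there is $\rho>0$ such that*

$$J_i(u+z)=J_i^*(z),\qquad \Pi_{\mathcal W}(u+z)=u+\Pi_{\mathcal C}z$$

*whenever $u\in\mathcal U$, $\|u\|\le\rho$, $\delta(u)>0$ and $\|z\|\le\rho\min\{1,\delta(u)\}$.*

Thus the kinks look the same from all such points $u$. The first assertion also gives $\mathbb E\zeta_t=0$.

**Proof.** The $r_i$ are convex and their sum vanishes on $\mathcal M$, so each is affine there. A piece that is active at a relative interior point of $\mathcal M$ is therefore active throughout $\mathcal M$. The pieces in $J_i^*$ vanish at $0$ and agree on $\mathcal U$, and their sum over $i$ vanishes on $\mathcal U$. This proves the first assertion.

Consider the slack of any other piece, or of a constraint not used in $\mathcal C$. It is an affine function on $\mathcal U$, nonnegative on $\mathcal M$ and not identically zero. For small $\rho_0$ and $\|u\|\le\rho_0$, the ball in $\mathcal U$ with center $u$ and radius $\min\{\rho_0,\delta(u)\}$ lies in $\mathcal M$. The slack at $u$ is thus at least a positive constant times $\min\{1,\delta(u)\}$.

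For small $\rho$, all these slacks stay positive at $u+z$ and at $u+\Pi_{\mathcal C}z=\Pi_{\mathcal C}(u+z)$. Both identities follow. $\square$

We next bound the iterates. Let $w_t=N^{-1}\sum_iw_{t,i}$ and $d_t=\operatorname{dist}(w_t,\mathcal M)$. Decompose

$$w_{t,i}=u_t+\mu_ty_{t,i},\qquad u_t=Pw_t .$$

We write $y_t$ and $g_t$ for the vectors stacked over the nodes.

**Lemma 2.** *We have $w_{t,i}-w_t=O_*(\mu_t)$, $w_t=O_*(t^{-1/2})$ and $d_t/\mu_t=\bar O(1)$. Consequently, $y_t=\bar O(1)$.*

The common component $u_t$ therefore lives on the scale $t^{-1/2}$, and the offsets on the scale $t^{-1}$.

**Proof.** Let $\mathcal F_t$ be generated by the samples before time $t$. Put

$$\xi_t=\frac1N\sum_i\big(g_{t,i}-\mathbb E[g_{t,i}\mid\mathcal F_t]\big),\qquad n_{t,i}=\frac{w_{t,i}-\mu_tg_{t,i}-\phi_{t+1,i}}{\mu_t}.$$

The vector $n_{t,i}$ is normal to $\mathcal W$ at $\phi_{t+1,i}$, and $\|n_{t,i}\|\le\|g_{t,i}\|$. Double stochasticity gives

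$$w_{t+1}=w_t-\frac{\mu_t}N\sum_i(g_{t,i}+n_{t,i}).\tag{2}$$

The norm $D_t$ of the stacked disagreement satisfies $D_{t+1}\le\sigma(D_t+\mu_t\|g_t\|)$. Since $\sum_{z<t}\sigma^z\mu_{t-z}=O(\mu_t)$, Minkowski's inequality proves the first claim.

Let $x\in\mathcal W$, and expand $\|w_{t+1}-x\|^2$ using (2). Apply strong convexity at $w_{t,i}$ and normality at $\phi_{t+1,i}$. Both points are within $O_*(\mu_t)$ of $w_t$, so, as in [1, Lemma 1],

$$\|w_{t+1}-x\|^2\le(1-\lambda\mu_t)\|w_t-x\|^2-\frac{2\mu_t}N\big(f(w_t)-f(x)\big)-2\mu_t\xi_t^\top(w_t-x)+O_*(\mu_t^2),\tag{3}$$

uniformly in $x$.

Take $x=0$ and put $Y_t=\|w_t\|^2/\mu_t$. Since $f(w)\ge N\lambda\|w\|^2/2$ on $\mathcal W$,

$$\frac{t+1}{t+2}Y_{t+1}\le Y_t-2\lambda\mu_tY_t-2\xi_t^\top w_t+O_*(\mu_t).$$

The increment on the right is at most $\sqrt{\mu_t}(\sqrt{Y_t}+1)O_*(1)$ in absolute value. Raise both sides to an integer power $m$ and take expectations. The term linear in $\xi_t$ vanishes, and Young's inequality gives

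$$\Big(\frac{t+1}{t+2}\Big)^m\mathbb EY_{t+1}^m\le(1-2m\lambda\mu_t)\mathbb EY_t^m+\mu_t\mathbb E\big[(Y_t+1)^{m-1}O_*(1)\big]\le(1-m\lambda\mu_t)\mathbb EY_t^m+C\mu_t .$$

As $\lambda\mu_t\ge2/(t+1)$, the sequence $\mathbb EY_t^m$ is bounded. This proves the second claim. In particular, the probability that an iterate lies outside a fixed neighborhood of $0$ decays faster than every power of $t$.

Now take $x=\Pi_{\mathcal M}w_t$, so that $\|x\|\le\|w_t\|$. Hoffman's bound gives $r(w_t)\ge\kappa d_t$ for some $\kappa>0$. Hence

$$\frac{f(w_t)-f(x)}N\ge(\kappa-C\|w_t\|)d_t\ge\frac\kappa2d_t-O_*(\mu_t).$$

With $X_t=d_t/\mu_t$, inequality (3) becomes

$$\Big(\frac{t+1}{t+2}\Big)^2X_{t+1}^2\le X_t^2-\kappa X_t-2\xi_t^\top(w_t-x)/\mu_t+O_*(1).$$

This increment is at most $(X_t+1)O_*(1)$ in absolute value. The same expansion yields

$$\mathbb EX_{t+1}^{2m}\le(1+C/t)\,\mathbb EX_t^{2m}-\tfrac12m\kappa\,\mathbb EX_t^{2m-1}+C .$$

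We have $X_t^{2m}/t\le C\|w_t\|X_t^{2m-1}$. When $\|w_t\|$ is below a small constant, this term is absorbed by half of the negative term. Otherwise its contribution is bounded, because $X_t\le Ct$. Summing over $t$ gives $\sum_{t\le T}\mathbb EX_t^{2m-1}=O(T)$, which is the third claim. The last claim follows from $\|w_t-u_t\|\le d_t$. $\square$

Write $\mathbb E[g_{t,i}\mid\mathcal F_t]=\nabla h_i(w_{t,i})+s_{t,i}$ with $s_{t,i}\in\partial r_i(w_{t,i})$. Projecting (2) onto $\mathcal U$ gives

$$u_{t+1}=u_t-\mu_t(Au_t+\epsilon_t+P\xi_t+v_t),\tag{4}$$

where

$$v_t=\frac1N\sum_iP(s_{t,i}+n_{t,i}),\qquad \epsilon_t=\frac1N\sum_iP\nabla h_i(w_{t,i})-Au_t .$$

Here $v_t=O_*(1)$. Lemma 2 and Taylor's theorem give $\epsilon_t=O_*(t^{-1/2})$ and $\sqrt t\,\epsilon_t=\bar o(1)$. Lemma 1 applies to step $t$ on the event

$$\mathcal G_t=\big\{\|u_t\|\le\rho,\quad \delta(u_t)>t^{-3/4},\quad \mu_t(\|y_t\|+\|g_t\|)\le\rho t^{-3/4}\big\}.$$

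**Lemma 3.** *We have*

$$\frac1T\sum_{t=T}^{2T}\mathbb P\big(\delta(u_t)\le T^{-3/4}\big)=O(T^{-1/4}).\tag{5}$$

*Moreover, $\mathbf 1_{\mathcal G_t^c}=\bar o(1)$, $v_t=\bar o(1)$, and*

$$\sup_{x\in\mathcal M}v_t^\top(x-u_t)\le\mu_t\,\bar o(1).\tag{6}$$

This lemma replaces strict complementarity: the noise keeps $u_t$ away from the boundary of $\mathcal K$ most of the time. The proof adapts the bound on the reflection term of a diffusion in a convex set [19] and the usual local time argument.

**Proof.** For $x\in\mathcal M$ we have

$$s_{t,i}^\top(x-w_{t,i})\le r_i(x)-r_i(w_{t,i}),\qquad n_{t,i}^\top(x-\phi_{t+1,i})\le0 .$$

Average over $i$, and use $r(x)=0\le r(w_t)$ and Lemma 2. This gives

$$\sup_{x\in\mathcal M}v_t^\top(x-u_t)\le\mu_t\,\bar O(1).\tag{7}$$

The set $\mathcal M$ contains a ball of $\mathcal U$, with some center $m_0$ and radius $\rho_1>0$. Maximizing over this ball in (7) gives

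$$\rho_1\|v_t\|\le-m_0^\top v_t+O_*(t^{-1/2})+\mu_t\bar O(1).$$

Multiply by $\mu_t$, substitute (4) for $\mu_tv_t$ on the right, and telescope. We obtain

$$\sum_{t=T}^{2T}\mu_t\,\mathbb E\|v_t\|=O(T^{-1/2}).\tag{8}$$

Fix $\ell\in\mathcal L$, and put $\theta=T^{-3/4}$ and $z_t=\ell^\top u_t$. Define $\chi$ by $\chi(0)=\chi'(0)=0$ and $\chi''=\mathbf 1_{[-2\theta,2\theta]}$. It is nonnegative, convex and $2\theta$-Lipschitz. For large $T$ and $T\le t\le2T$, we have $\mu_t\le\theta$, and therefore

$$\chi(z_{t+1})-\chi(z_t)\ge-\mu_t\chi'(z_t)\ell^\top\xi_t+\frac{\mu_t^2}2\min\{(\ell^\top\xi_t)^2,1\}\mathbf 1_{\{|z_t|\le\theta\}}-2\theta\mu_t\|Au_t+\epsilon_t+v_t\|.$$

By (A4), $\mathbb E[\min\{(\ell^\top\xi_t)^2,1\}\mid\mathcal F_t]$ is bounded away from zero when all nodes are in a small fixed neighborhood of $0$. Take expectations and sum, using (8) and $\mathbb E\chi(z_{2T+1})=O(\theta T^{-1/2})$. This gives

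$$\sum_{t=T}^{2T}\mathbb P(|z_t|\le\theta)=O(T^2\theta T^{-1/2})=O(T^{3/4}).$$

If $z_t<-\theta$, then $d_t>\theta$. By Lemma 2 and Markov's inequality, these probabilities also sum to $O(T^{3/4})$. This proves (5), and together with Lemma 2 it gives $\mathbf 1_{\mathcal G_t^c}=\bar o(1)$.

On $\mathcal G_t$, Lemma 1 shows that $P\sum_is_{t,i}=0$ and that each $n_{t,i}$ is normal to $\mathcal C$, hence orthogonal to $\mathcal U$. Thus $v_t=0$ on $\mathcal G_t$. It follows that $v_t=\bar o(1)$ and that (7) improves to (6). $\square$

We can now identify the quantity that the snapshot measures.

**Lemma 4.** *For each node $i$ there is a deterministic vector $\beta_i$ such that*

$$\mathbb E\big\|T(\bar w_{T,i}-\bar u_T)-\beta_i\big\|\to0 .$$

The vector $\beta_i$ depends on the network, the kinks and the noise laws. Algorithm 1 uses only the fact that it is the same at times $S$ and $T$.

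**Proof.** Define a positively homogeneous map on $\mathbb R^{Np}$ by

$$\Gamma(z)_i=\sum_jH_{ji}\Pi_{\mathcal C}z_j-\frac1N\sum_jP\,\Pi_{\mathcal C}z_j .$$

Let $J_t=(J_i(w_{t,i}))_i$ and $J^*(y)=(J_i^*(y_i))_i$. On $\mathcal G_t\cap\mathcal G_{t+1}$, Lemma 1 gives

$$y_{t+1}=\Gamma\Big(\frac{t+2}{t+1}(y_t-g_t)\Big),\qquad J_{t+1}=J^*(y_{t+1}).\tag{9}$$

Consider the space of all pairs $(y,J)$, with the discrete topology on the finitely many labels. Let $Q$ be the Markov kernel that sends $(y,J)$ to $(y',J^*(y'))$, where $y'=\Gamma(y-g_J)$ and $g_J=(g_{i,J_i})_i$ has independent components.

Translation is continuous in $L^1$, so $Q\psi$ is continuous for every bounded measurable $\psi$. Also, every transition law of $Q$ is the image, under one fixed map, of a measure equivalent to Lebesgue measure. All transition laws, and hence all invariant laws, are therefore mutually equivalent. If there were two invariant laws, the positive and negative parts of their difference would give mutually singular invariant laws. So there is at most one.

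For bounded continuous $\psi$, we claim that

$$\mathbb E[\psi(y_{t+1},J_{t+1})\mid\mathcal F_t]-Q\psi(y_t,J_t)=\bar o(1).\tag{10}$$

The failure of (9) contributes $\bar o(1)$, by Lemma 3. The total variation distance between the conditional law of $g_t$ and the law of $g_{J_t}$ tends to zero in probability, by (A4). Finally, dilation by $(t+2)/(t+1)$ changes the law of $y-g_J$ by $o(1)$ in total variation, uniformly for bounded $y$, and $y_t=\bar O(1)$. This proves (10).

Let $\pi_T$ be the empirical measure of $(y_t,J_t)_{t\le T}$. By Lemma 2, $\mathbb E\int\|y\|^2d\pi_T$ is bounded, so the laws of these random measures are tight. By (10) and the orthogonality of martingale differences, $\pi_T(\psi-Q\psi)\to0$ in $L^1$. Applying this to a countable determining family shows that every limit in law of $\pi_T$ is almost surely invariant.

Hence an invariant law $\pi$ exists, and $\pi_T\to\pi$ weakly in probability. Truncation and the second moment bound give

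$$\frac1T\sum_{t\le T}y_{t,i}\to m_i:=\int y_i\,d\pi\quad\text{in }L^1 .$$

The increments of $t^k\mu_t$ are $O(t^{k-2})$, and $k>0$. Summation by parts therefore gives $\sum_{t\le T}t^k\mu_t(y_{t,i}-m_i)=o(T^k)$ in $L^1$. The lemma follows with $\beta_i=c(k+1)m_i/(k\lambda)$. $\square$

It remains to compare the common component with the benchmark.

**Lemma 5.** *We have $t\,\mathbb E\|u_t-x_t\|^2\to0$.*

**Proof.** We may assume $\mathcal U\ne\{0\}$. We first compare the noises. On $\mathcal G_t$, the label of node $i$ has the form $J=J_i^*(y)$ with $y\in\mathcal C$. Fix such a label, and take $u,u'$ in the relative interior of $\mathcal K$. By Lemma 1, for small $\eta,\varepsilon>0$, the points $\varepsilon(u+\eta y)$ and $\varepsilon u'$ lie in $\mathcal W$ and have labels $J$ and $J_i^*$.

Apply monotonicity of the sample subgradients at these two points. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ and then $\eta\to0$ gives

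$$(g_{i,J}-g_{i,J_i^*})^\top(u-u')\ge0\quad\text{almost surely}.$$

The differences $u-u'$ fill $\mathcal U$, so $Pg_{i,J}=Pg_{i,J_i^*}$ almost surely. By (A4) and Lemma 3, $N^{-1}\sum_iPg_{t,i}-\zeta_t=\bar o(1)$. Subtracting the conditional mean shows that the martingale difference $P\xi_t-\zeta_t$ is $\bar o(1)$.

Recursion (1) is itself a one-node instance of our model, in the space $\mathcal U$ with constraint set $\mathcal M$. Lemmas 2 and 3 apply to it. Thus $x_t=O_*(t^{-1/2})$ and

$$x_{t+1}=x_t-\mu_t(Ax_t+\zeta_t+v_t'),$$

where $v'_t=\bar o(1)$ satisfies (6) with $x_t$ in place of $u_t$. Since $x_t\in\mathcal M$ and $\operatorname{dist}(u_t,\mathcal M)\le d_t$, the two versions of (6) give

$$-(v_t-v_t')^\top(u_t-x_t)\le\mu_t\bar o(1)+\|v_t'\|d_t=\mu_t\bar o(1).$$

We also have $\epsilon_t^\top(u_t-x_t)=\mu_t\bar o(1)$. Put $e_t=\mathbb E\|u_t-x_t\|^2$. Subtracting the two recursions and squaring yields

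$$e_{t+1}\le(1-2\lambda\mu_t)e_t+\frac{\eta_t}{t(t+1)}$$

for some numbers $\eta_t\ge0$ with $\sum_{t\le T}\eta_t=o(T)$. Since $1-2\lambda\mu_t\le(t-1)/(t+1)$, multiplying by $t(t+1)$ and summing proves the claim. $\square$

These lemmas combine to give the main theorem.

**Theorem 1.** *Under (A1)–(A4), Algorithm 1 satisfies, at every node $i$,*

$$\mathbb E\Big|f(\hat w_{T,i})-f(w^*)-\frac N2\bar x_T^\top A\bar x_T\Big|=o(1/T).$$

*Under strict complementarity, any $S\to\infty$ with $S=o(T)$ may be used.*

For given samples, the leading term of the cost is thus the same random variable at all nodes and for all combination matrices. The correction moves $\bar w_{T,i}$ by only $O_*(\sqrt S/T)$, so it leaves the MSD unchanged at order $1/T$.

**Proof.** Let $\tilde w$ be the output before projection, and put $\tilde u=(T\bar u_T-S\bar u_S)/(T-S)$. Apply Lemma 4 at times $T$ and $S$. The vector $\beta_i$ cancels, and

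$$\mathbb E\|\tilde w-\tilde u\|=o(1/T).\tag{11}$$

Lemma 2 gives $\tilde u=O_*(T^{-1/2})$ and $\tilde u-\bar u_T=O_*(\sqrt S/T)$. With Lemma 5 and Minkowski's inequality, this yields

$$\mathbb E\|\tilde u-\bar x_T\|^2=o(1/T).\tag{12}$$

We must check that the negative weights do not push $\tilde u$ out of $\mathcal K$. This step is void when $\mathcal K=\mathcal U$. For $\ell\in\mathcal L$, write $(T-S)\ell^\top\tilde u=Y-X$, where

$$Y=T\,\frac{\sum_{t\le T}t^k(\ell^\top u_t)_+}{\sum_{t\le T}t^k},\qquad X=T\,\frac{\sum_{t\le T}t^k(\ell^\top u_t)_-}{\sum_{t\le T}t^k}+S\,\ell^\top\bar u_S .$$

Since $(\ell^\top u_t)_-\le d_t$, the first term of $X$ is at most a constant times an average of $d_t/\mu_t$ with weights $t^{k-1}$. Its fourth moment is bounded, by Lemma 2, Jensen's inequality and summation by parts. Hence $\mathbb EX^4=O(S^2)$.

By (5) and Markov's inequality, outside an event of probability $O(T^{-1/4})$, at least half of the times in $[T/2,T]$ have $\delta(u_t)>T^{-3/4}$. In that case $Y\ge c_0T^{1/4}$ for a constant $c_0>0$. Hölder's inequality now gives

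$$\mathbb E(X-Y)_+\le C\sqrt S\,T^{-3/16}+CS^2T^{-3/4},$$

which tends to zero because $S\le T^{1/3}$. By Hoffman's bound, $\mathbb E\operatorname{dist}(\tilde u,\mathcal K)=o(1/T)$. The same holds for $\mathcal M$, since $\mathcal M$ agrees with $\mathcal K$ near $0$ and $\mathbb E\|\tilde u\|^4=O(T^{-2})$.

Let $z=\Pi_{\mathcal M}\tilde u$. Projections are nonexpansive, $z\in\mathcal W$ and $\bar x_T\in\mathcal M$. Thus (11) and (12) give

$$\mathbb E\|\hat w_{T,i}-z\|=o(1/T),\qquad \mathbb E\|z-\bar x_T\|^2=o(1/T).$$

Since $f$ is Lipschitz on $\mathcal W$, the first estimate lets us replace $f(\hat w_{T,i})$ by $f(z)=Nh(z)$. Since $z=O_*(T^{-1/2})$, Taylor's theorem and the second estimate let us replace $h(z)$ by $\frac12\bar x_T^\top A\bar x_T$. Each replacement costs $o(1/T)$ in $L^1$. $\square$

We next evaluate the leading term.

**Theorem 2.** *Under (A1)–(A4), every node satisfies*

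$$\limsup_{T\to\infty}T\,\mathbb E[f(\hat w_{T,i})-f(w^*)]\le\frac{c(k+1)}{2k\lambda}\operatorname{tr}\Sigma.\tag{13}$$

*Under strict complementarity, let $\gamma_j$ be the eigenvalues of $A$, and express $\Sigma$ in a corresponding orthonormal eigenbasis. Then*

$$\lim_{T\to\infty}T\,\mathbb E[f(\hat w_{T,i})-f(w^*)]=\frac12\sum_jR\Big(\frac{c\gamma_j}\lambda\Big)\frac{\Sigma_{jj}}{\gamma_j},\qquad R(\alpha)=\frac{2(k+1)^2\alpha^2}{(2k+1)(\alpha+k)(2\alpha-1)}.\tag{14}$$

For $(c,k)=(2,1)$, the bound (13) is at most $2\nu^2/\lambda$. Since $f$ is a sum of $N$ costs, this is a linear speedup.

Setting $R=1$ in (14) gives $\frac12\operatorname{tr}(A^{-1}\Sigma)$. This is the constant of a centered estimator that lies in $\mathcal M$ and has the efficient covariance $A^{-1}\Sigma A^{-1}/(NT)$ of [12], [13] for the pooled data. For $(c,k)=(2,1)$, every factor in (14) satisfies $32/27\le R<4/3$. In general,

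$$R\le(1+k^2)\frac{2c}{2c-1},$$

so a small $k$ and a large $c$ give $R\le1+\varepsilon$ for all problems at once.

**Proof.** Put $q(x)=\frac12x^\top Ax$ and $e_t=\mathbb E\|x_t\|^2$. We have $2x^\top Ax\ge2q(x)+\lambda\|x\|^2$ on $\mathcal U$, and $\operatorname{Cov}\zeta_t=\Sigma/N$. Hence (1) gives

$$\mathbb Eq(x_t)\le\frac{(1-\lambda\mu_t)e_t-e_{t+1}}{2\mu_t}+\frac{\mu_t}2\Big(\frac{\operatorname{tr}\Sigma}N+o(1)\Big).$$

As in [3], multiply by $t^k$ and sum. The coefficient of $e_t$ is

$$\frac\lambda{2c}\big[t^k(t+1-c)-(t-1)^kt\big]\le0,$$

because $c\ge2$ and $k\le1$. Jensen's inequality and Theorem 1 now give (13).

If $\mathcal K=\mathcal U$, then $0$ is interior to $\mathcal M$ in $\mathcal U$. The probability that the projection in (1) acts then decays faster than every power of $t$, so $v'_t=O_*(t^{-2})$. For large $t$, the linear part contracts by $1-\lambda\mu_t$. Deleting the projection therefore changes $x_t$ by $O(1/t)$ in $L^2$, which does not affect the limit.

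Consider the resulting linear recursion in an eigendirection with eigenvalue $\gamma$, and put $\alpha=c\gamma/\lambda\ge2$. The product $\prod_{s<l<t}(1-\gamma\mu_l)$ is $O((s/t)^\alpha)$, and it is asymptotic to $(s/t)^\alpha$ as $s\to\infty$. So the coefficient of $\zeta_s$ in $-\gamma T\bar x_T$ is uniformly bounded. As $s/T\to a\in(0,1)$, it tends to

$$B(a)=\alpha(k+1)a^{\alpha-1}\int_a^1b^{k-\alpha}\,db=\frac{\alpha(k+1)}{\alpha-k-1}\big(a^k-a^{\alpha-1}\big),$$

where the last expression is read by continuity if $\alpha=k+1$. Direct integration gives $\int_0^1B^2=R(\alpha)$. The variance of the $j$th coordinate of $\bar x_T$ is thus

$$\frac{\big(R(c\gamma_j/\lambda)+o(1)\big)\Sigma_{jj}}{N\gamma_j^2T}.$$

Theorem 1 gives (14). $\square$

Finally, we show that negative weights are necessary. Let $(Z_z)$ be the random walk that moves from $l$ to $j$ with probability $H_{jl}$. Define

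$$\tau_i=\max_{|\mathcal A|\le N/2}\ \sum_{z\ge1}\mathbb P_i(Z_1,\dots,Z_z\in\mathcal A).$$

**Theorem 3.** *Let $N\ge2$, let $H$ satisfy (A1), and fix a node $i$ and $G,\nu>0$. There is a scalar problem satisfying (A2)–(A4), with oracle variance $\nu^2$ and gradients bounded by $2G$, such that*

$$\liminf_{T\to\infty}\ T\inf_{a}\ \mathbb E\Big[f\Big(\sum_{t\le T}a_tw_{t,i}\Big)-f(w^*)\Big]\ge\frac{N\tau_iG^2}{4\lambda}.$$

*The infimum is over all deterministic nonnegative weights with sum one. We always have $\tau_i\ge1/3$. If $H$ is symmetric with second largest eigenvalue $\vartheta\ge0$, then $\max_i\tau_i\ge\vartheta/(1-\vartheta)$.*

The bound covers the last iterate, suffix averages and TVW, and it allows weights tuned to the problem. It does not decrease as $\nu\to0$.

**Proof.** Let $\mathcal A$ attain $\tau_i$. Take $\mathcal W=[0,G/\lambda]$, start at $G/\lambda$, and set

$$f_j(w)=\frac\lambda2w^2+\begin{cases}-Gw/2,&j\in\mathcal A,\\ Gw,&j\notin\mathcal A.\end{cases}$$

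The oracle adds Gaussian noise of variance $\nu^2$ to the gradient. On $\mathcal W$ we have $f(w)\ge NGw/4$, so $w^*=0$.

Put $e_{t,j}=\mathbb Ew_{t,j}$, which is positive for every $t$. By Lemma 2, $e_{t,j}\to0$, and projection at the upper endpoint contributes $o(\mu_t)$ in expectation. Dropping the nonnegative contributions of the nodes outside $\mathcal A$ gives

$$e_{t+1,l}\ge\sum_{j\in\mathcal A}H_{jl}\big(e_{t,j}+\mu_tG/2\big)-o(\mu_t).$$

Iterate this a fixed number of times, let $t\to\infty$, and then let the number of iterations grow. We obtain

$$\liminf_t\ t\,e_{t,i}\ge\frac{cG\tau_i}{2\lambda}\ge\frac{G\tau_i}\lambda .$$

Since every $e_{t,i}$ is positive, the same bound holds for $\liminf_T T\min_{t\le T}e_{t,i}$. Any admissible average has expected cost at least $(NG/4)\min_{t\le T}e_{t,i}$, which proves the first claim.

Taking $\mathcal A$ to be the $\lfloor N/2\rfloor$ most likely values of $Z_1$ gives $\tau_i\ge1/3$.

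For the last claim, take an eigenvector $v$ for $\vartheta$, with its sign chosen so that $\mathcal A=\{j:v_j>0\}$ has at most $N/2$ elements. Normalize it so that $\max_jv_j=v_i=1$. Then $\sum_{j\in\mathcal A}H_{jl}v_j\ge\vartheta v_l$ for every $l$. Iterating gives $\mathbb P_i(Z_1,\dots,Z_z\in\mathcal A)\ge\vartheta^z$. $\square$

## IV. Extensions to the Consensus Strategy

The consensus strategy replaces steps 2 and 3 of Algorithm 1 by

$$w_{t+1,i}=\Pi_{\mathcal W}\Big(\sum_jH_{ji}w_{t,j}-\mu_tg_{t,i}\Big).$$

Theorems 1 and 2 hold for this recursion as well. Let $\mu_tn_{t,i}$ be the residual of this projection. Then $\|n_{t,i}\|\le\|g_{t,i}\|$, identity (2) holds, and $D_{t+1}\le\sigma D_t+\mu_t\|g_t\|$. The vector $n_{t,i}$ is normal to $\mathcal W$ at $w_{t+1,i}$, which is within $O_*(\mu_t)$ of $w_t$. The proofs of Lemmas 2, 3 and 5 therefore apply with $w_{t+1,i}$ in place of $\phi_{t+1,i}$.

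In Lemma 4, replace $y-g$ by $(\sum_jH_{ji}y_j-g_i)_i$, and use

$$\Gamma(z)_i=\Pi_{\mathcal C}z_i-\frac1N\sum_jP\,\Pi_{\mathcal C}z_j .$$

The transition laws are again images of translated positive densities, so the proof is unchanged.

The offsets $\beta_i$ may differ between the two strategies, but the benchmark (1) is the same. On the same samples, their corrected costs differ by $o(1/T)$ in $L^1$. The advantage of diffusion suggested by the bounds in [1] thus disappears at leading order.

## V. Examples

We evaluate the results in closed form for $(c,k)=(2,1)$. Let the first coordinate of the problem be that of Theorem 3. Add a second coordinate in $[-1,1]$, with cost $\lambda w^2/2$ and independent Gaussian noise of variance $\nu^2$ at each node. Then $\mathcal K=\mathcal U$ is the second axis, $A=\lambda$ and $\Sigma=\nu^2$.

The table gives the asymptotic value of $T$ times the expected excess cost, for $N$ divisible by four.

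| Network | Edge weight | Any nonnegative weights, at least | Algorithm 1 |
|---|---|---|---|
| Complete | $1/N$ | $NG^2/(4\lambda)$ | $16\nu^2/(27\lambda)$ |
| Star, at a leaf | $1/N$ | $N(N-1)G^2/(4\lambda)$ | $16\nu^2/(27\lambda)$ |
| Circle | $1/3$ | $N(3N^2/32-1)G^2/(4\lambda)$ | $16\nu^2/(27\lambda)$ |

The sets $\mathcal A$ are, respectively, half of the nodes, the leaf itself, and the arc of $N/2-1$ nodes centered at $i$. The mean exit time from the center of this arc is $\frac32(N/4)^2$.

A final exact average over the network cannot replace the snapshot. The proof of Theorem 3 applies to that average with the walk started uniformly, and on the circle it still gives $\Omega(N^3/T)$.

## VI. Conclusion

For noisy problems with polyhedral kinks and constraints, the network enters the leading cost of the TVW algorithm through a deterministic offset. Nonnegative time weights cannot remove this offset in general, while one early snapshot removes it with no further communication. The remaining cost is that of a centralized method that knows the kinks.

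The results are asymptotic for each fixed problem, and we do not bound the time at which the leading term takes over. They do not cover curved kinks, or discrete oracle noise without an added continuous perturbation.

## References

[1] N. D. Vanli, M. O. Sayin and S. S. Kozat, "Stochastic subgradient algorithms for strongly convex optimization over distributed networks," arXiv:1409.8277.

[2] S. Sundhar Ram, A. Nedić and V. V. Veeravalli, "Distributed stochastic subgradient projection algorithms for convex optimization," arXiv:0811.2595.

[3] S. Lacoste-Julien, M. Schmidt and F. Bach, "A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method," arXiv:1212.2002.

[4] D. Yuan, Y. Hong, D. W. C. Ho and G. Jiang, "Optimal distributed stochastic mirror descent for strongly convex optimization," arXiv:1610.04702.

[5] H. Wu, C. Yin, Y. Dai and L. Wang, "Optimal last-iterate rates for the projected decentralized stochastic subgradient method," arXiv:2611.11992.

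[6] S. Pu, A. Olshevsky and I. Ch. Paschalidis, "Asymptotic network independence in distributed stochastic optimization for machine learning," arXiv:1906.12345.

[7] A. Olshevsky, "Asymptotic network independence and step-size for a distributed subgradient method," arXiv:2003.06739.

[8] J. Duchi, A. Agarwal and M. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," arXiv:1005.2012.

[9] G. Lan, S. Lee and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," *Math. Program.*, 2020.

[10] J. Duchi, P. Bartlett and M. Wainwright, "Randomized smoothing for stochastic optimization," *SIAM J. Optim.*, 2012.

[11] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," arXiv:1806.00291.

[12] J. Duchi and F. Ruan, "Asymptotic optimality in stochastic optimization," *Ann. Statist.*, 2021.

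[13] D. Davis, D. Drusvyatskiy and L. Jiang, "Asymptotic normality and optimality in nonsmooth stochastic approximation," *Ann. Statist.*, 2024.

[14] S. Zhao, X.-M. Chen and Y. Liu, "Asymptotic properties of dual averaging algorithm for constrained distributed stochastic optimization," *Systems Control Lett.*, 2022.

[15] F. Bach, "On the effectiveness of Richardson extrapolation in machine learning," arXiv:2002.02835.

[16] A. Dieuleveut, A. Durmus and F. Bach, "Bridging the gap between constant step size stochastic gradient descent and Markov chains," *Ann. Statist.*, 2020.

[17] L. Versini, P. Mangold and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021.

[18] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, 1952.

[19] H. Tanaka, "Stochastic differential equations with reflecting boundary condition in convex regions," *Hiroshima Math. J.*, 1979.
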